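# On a variable metric method without safeguards for unconstrained convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a second derivative free iteration for minimizing a convex function on $\mathbb R^d$. It uses one subgradient and one scaled rank-two matrix update per step. It has no line search, no rejected steps, no restarts and no constants depending on the function. From every initial point and every positive definite initial matrix, its best function value reaches accuracy $\delta$ within $O(d^4\log(1/\delta))$ steps as $\delta\to0$. This holds for every finite convex function with a minimizer, smooth or not. If, in addition, the Hessian exists near the minimizer and is invertible and center-Lipschitz there, then the whole sequence converges Q-superlinearly. The absolute constants are large, and the results are theoretical.

*2020 Mathematics Subject Classification:* 90C53, 90C25, 65K05.

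*Key words and phrases:* unconstrained optimization, variable metric method, nonsmooth convex function, center-Lipschitz condition, global convergence, superlinear convergence.

## 1. Introduction

Let $F:\mathbb R^d\to\mathbb R$ be convex. We wish to approximate, without second derivatives, a solution $x^*$ of

$$0\in\partial F(x).\tag{1.1}$$

For smooth $F$ and $d=1$, the usual approach replaces $F''$ in Newton's method by a quantity computed from two points. Examples are the secant method and the method of Kahya and Chen [8],

$$x_{n+1}=x_n-A_n^{-1}F'(x_n),\qquad A_n=\frac{2}{x_n-x_{n-1}}\Big(F'(x_n)-\frac{F(x_n)-F(x_{n-1})}{x_n-x_{n-1}}\Big).\tag{1.2}$$

Argyros [1] studied the initial points from which (1.2) converges. Under a center-Lipschitz condition on $F''$ at $x^*$, with constant $\ell$, he gave the radius of convergence $6/(23\ell)$. We ask whether, for convex $F$, a fixed formula can converge superlinearly under this same condition with an *infinite* radius. We also want it to work in every dimension and to remain fast when $F$ is not smooth at all.

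The known variable metric methods achieve parts of this.

- **Quasi-Newton methods.** BFGS with a line search converges globally and superlinearly for smooth strongly convex functions [3, 14]. Explicit global rates are given in [7], and in [4] without strong convexity. They depend on smoothness constants. On nonsmooth functions BFGS is observed to converge linearly [9], but the proofs known to us cover special cases [5, 9].
- **Space dilation methods.** The ellipsoid method [13, 15] converges linearly on every convex function, at a rate depending only on $d$. It needs an initial ellipsoid containing $x^*$, and it has no superlinear guarantee. Shor's $r$-algorithm [15] dilates the space along differences of subgradients. We know of no rate for it on general convex functions; see [2]. Todd [16] noted a formal connection between space dilation and quasi-Newton updates.
- **Other methods.** The variable metric method of [11] converges on nonsmooth convex functions by means of null steps. The adaptive gradient method of [12] needs neither a line search nor problem constants, but its rates depend on smoothness and are not superlinear.

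One can obtain a condition-free linear rate together with superlinear convergence by running two methods side by side and comparing their values. To our knowledge, both properties have not been proved before for a single variable metric iteration.

Our method is as follows. Fix a sufficiently large absolute constant $K$, and put

$$\theta=K^{-11}d^{-3},\qquad \eta=K\theta,\qquad \kappa=\frac{\theta}{K^2d},\qquad \mu=\frac{\kappa^2}{K}.\tag{1.3}$$

Choose any $x_0\in\mathbb R^d$ and any symmetric positive definite matrix $B_0$. Let $g_n$ be an arbitrary element of $\partial F(x_n)$, and let $\gamma_n=(g_n^TB_n^{-1}g_n)^{1/2}$. Starting with $\Delta_0=\gamma_0$ and $v_0=0$, define

$$\begin{aligned}
t_n&=\frac{\Delta_n}{\sqrt{\Delta_n^2+\gamma_n^2}},\qquad s_n=-t_nB_n^{-1}g_n,\qquad x_{n+1}=x_n+s_n,\\
y_n&=g_{n+1}-g_n,\qquad \varepsilon_n=(1-t_n^2)\Big(\kappa+\mu\,\frac{v_n^TB_nv_n}{\Delta_n^2}\Big),\\
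B_{n+1}&=\frac1{1+\varepsilon_n}\Big(B_n+\theta\,\frac{y_ny_n^T-B_ns_ns_n^TB_n}{\gamma_n^2+y_n^TB_n^{-1}y_n}\Big),\\
\Delta_{n+1}^2&=(1+\varepsilon_n)(1-t_n^2)\Delta_n^2,\qquad v_{n+1}=(1-\eta)(1-t_n^2)v_n+s_n .
\end{aligned}\tag{1.4}$$

The method stops if $g_n=0$, and it makes no other test. A step costs one subgradient, one square root and $O(d^2)$ arithmetic operations. The method is invariant under affine changes of variables, provided $B_0$ is transformed accordingly.

We prove two results.

1. For every finite convex $F$ with a minimizer, the error of the best value is $O(\exp(-\kappa n/6))$, where $\kappa=K^{-13}d^{-4}$ (Theorem 2.4).
2. If $F$ also satisfies the hypotheses of the local theorem of [1] near $x^*$, then $x_n\to x^*$ Q-superlinearly from every $(x_0,B_0)$ (Theorem 2.5). Away from $x^*$, only convexity is assumed.

Several ingredients of (1.4) come from earlier work. The two rank-one terms are those of BFGS, but with a common denominator. Balancing them in this way is related to the preconditioner criterion of Li [10]. When $t_n$ is small, the update is a dilation along $y_n$, as in the $r$-algorithm. Lengthening the steps according to an accumulated path $v_n$ is an idea from evolution strategies [6]. The proofs use the determinant argument of the ellipsoid method and the trace–determinant function of Byrd and Nocedal [3]. The main new tool is the potential in Lemma 2.2. It controls the distance to the solution in the changing metric, although the method knows no bound on that distance.

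Section 2 contains the convergence analysis, and Section 3 gives examples.

## 2. Convergence analysis

We first study one step, then prove the linear rate, and finally prove superlinear convergence.

The symbol $|\cdot|$ denotes the Euclidean norm, and

$$\|x\|_n=(x^TB_nx)^{1/2},\qquad \|g\|_{n,*}=(g^TB_n^{-1}g)^{1/2}.$$

Constants in $O(\cdot)$ are absolute throughout this section. We assume that $K$ exceeds the finitely many absolute thresholds that arise. In the lemmas, the subgradients involved are nonzero.

Put $R=(K\kappa)^{-1/2}=K^6d^2$. By (1.3),

$$\sqrt{\kappa\mu}=K\theta\eta,\qquad \eta R\le1,\qquad \mu\eta^{-2}\le K^{-7},\qquad \theta\kappa^{-1/2}\le K^{-4}.\tag{2.1}$$

We write

$$\rho_n=\sqrt{1-t_n^2},\qquad \sigma_n=-\log\rho_n,\qquad h_n=\|s_n\|_n=t_n\gamma_n=\rho_n\Delta_n,$$

$$N_n=\gamma_n^2+\|y_n\|_{n,*}^2,\qquad \tau_n=\|y_n\|_{n,*}^2/N_n,\qquad \hat\varepsilon_n=\varepsilon_n+\kappa t_n^2 .$$

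Fix a comparison point $z\in\mathbb R^d$. Define the normalized vectors

$$\xi_n=\frac{B_n^{1/2}(x_n-z)}{\Delta_n},\quad p_n=-\frac{B_n^{1/2}v_n}{\Delta_n},\quad u_n=\frac{B_n^{-1/2}g_n}{\gamma_n},\quad w_n=\frac{B_n^{-1/2}y_n}{\gamma_n},$$

and the scalars

$$D_n=\|x_n-z\|_n,\qquad q_n=\frac{D_n}{\gamma_n},\qquad c_n=u_n\cdot\xi_n,\qquad a_n=\frac{c_n}{\rho_n}=\frac{g_n\cdot(x_n-z)}{\gamma_nh_n}.$$

Within a single step we omit the index $n$ and put

$$\xi'=\xi/\rho,\qquad p'=\rho p,\qquad \xi''=\xi'-u,\qquad p''=(1-\eta)p'+u,$$

$$E=\frac{ww^T-t^2uu^T}{1+|w|^2},\qquad T=\frac{(I+\theta E)^{1/2}}{1+\varepsilon}.$$

Then $|u|=1$, $\tau=|w|^2/(1+|w|^2)$, and

$$a=u\cdot\xi',\qquad |\xi'|^2=|\xi|^2+q^2,\qquad q=t|\xi'|,\qquad \hat\varepsilon=\kappa+\mu|p'|^2 .\tag{2.2}$$

**LEMMA 2.1.** *The matrices $B_n$ are positive definite, $|p_n|\le2/\eta$, and $\kappa\le\hat\varepsilon_n\le1/K$. Up to a common orthogonal transformation, $\xi_{n+1}=T\xi''$ and $p_{n+1}=Tp''$. Moreover,*

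$$(1+\varepsilon)^2|\xi_{n+1}|^2\le|\xi'|^2+1-2a+2\theta(a-1)^2+6\theta c_{n+1}^2 .\tag{2.3}$$

*If*

$$F(z)\le\min\{F(x_n),F(x_{n+1})\},\tag{2.4}$$

*then*

$$a\ge\max\{0,\,1-|w|\}.\tag{2.5}$$

*Proof.* We have $\|E\|\le1$ and $B_{n+1}=B^{1/2}(I+\theta E)B^{1/2}/(1+\varepsilon)$, so positive definiteness is preserved. Furthermore,

$$B^{1/2}(x_{n+1}-z)=h\xi'',\qquad -B^{1/2}v_{n+1}=hp'',\qquad \Delta_{n+1}=h\sqrt{1+\varepsilon}.$$

These identities give the formulas for $\xi_{n+1}$ and $p_{n+1}$. Since $\|T\|\le1+\theta/2$, induction yields $|p_{n+1}|\le(1+\theta/2)(2/\eta-1)\le2/\eta$. The bounds on $\hat\varepsilon$ now follow from (2.1) and (2.2). In particular,

$$\|T-I\|\le\theta+\varepsilon,\qquad \|T^{-1}\|^2\le3/2 .$$

Up to the same orthogonal transformation, $u_{n+1}$ is the unit vector in the direction $T^{-1}(u+w)$. Hence

$$((u+w)\cdot\xi'')^2=c_{n+1}^2|T^{-1}(u+w)|^2\le3c_{n+1}^2(1+|w|^2).$$

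As $w\cdot\xi''=(u+w)\cdot\xi''-(a-1)$, we obtain $\xi''\cdot E\xi''\le6c_{n+1}^2+2(a-1)^2$. Together with $|\xi''|^2=|\xi'|^2+1-2a$, this proves (2.3).

Finally, $\gamma ha\ge F(x_n)-F(z)$ by convexity. Under (2.4) the right side is nonnegative, and it is at least

$$F(x_n)-F(x_{n+1})\ge-g_{n+1}\cdot s=\gamma h\,(u+w)\cdot u .$$

This proves (2.5). ∎

We now introduce the potential. Let

$$\langle\xi\rangle=\sqrt{R^2+|\xi|^2},\qquad m(\xi,p)=\max\Big\{\langle\xi\rangle,\frac{|\xi+p|}8\Big\},\qquad \Omega(\xi)=\frac{|\xi|\,\xi}{\eta^{-2}+|\xi|^2}.$$

Put $m_n=m(\xi_n,p_n)$ and

$$L_n=\log m_n-14\theta\,p_n\cdot\Omega(\xi_n)-6\theta\,\frac{c_n^2}{\langle\xi_n\rangle^2}.$$

By Lemma 2.1,

$$|L_n-\log m_n|\le1 .\tag{2.6}$$

Thus $L_n$ is roughly the logarithm of the distance to $z$, measured in step lengths. A dilation may increase this distance. The term with $\Omega$ charges the increase to the path $v_n$, which in turn increases $\varepsilon_n$.

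For one step we write

$$J=\tfrac12\log(1+q^2/m_n^2),\qquad Z=\langle\xi'\rangle^2,\qquad m'=m(\xi',p').$$

Let $\chi=1$ if $|\xi'+p'|\le16\langle\xi'\rangle$, and let $\chi=0$ otherwise.

**LEMMA 2.2.** *Under (2.4),*

$$L_{n+1}-L_n\le1.05\,J-0.95\,\hat\varepsilon+\chi\,(\kappa t^2+6\tau/Z).\tag{2.7}$$

*Proof.* The function $L_n$ is invariant under orthogonal transformations, so we may ignore the one in Lemma 2.1. Direct differentiation gives

$$|\Omega(\xi)|\le1,\qquad \|\Omega'(\xi)\|\le\frac{4|\xi|}{\eta^{-2}+|\xi|^2}\le\min\{2\eta,\,4/|\xi|\}.\tag{2.8}$$

*Step 1: from $(\xi,p)$ to $(\xi',p')$.* Since $\xi'+p'=\rho(\xi+p)+(1-\rho^2)\xi'$, we have $|\xi'+p'|\le8\rho m_n+2(1-\rho)|\xi'|$. Therefore $m'\le\max\{m_n,\langle\xi'\rangle\}$, and

$$m'^2\le m_n^2+q^2,\qquad \log(m'/m_n)\le J.\tag{2.9}$$

By (2.8) and the definition of $\Omega$, the derivative of $\lambda\mapsto e^{-\lambda}p\cdot\Omega(e^\lambda\xi)$ on $[0,\sigma]$ has modulus at most

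$$5|p|\,\frac{d}{d\lambda}\,\tfrac12\log(\eta^{-2}+e^{2\lambda}|\xi|^2).$$

We also have $m_n^2\le\eta^{-2}+|\xi|^2$ and $|p|\le2/\eta$. Integration therefore gives

$$\theta\,|p'\cdot\Omega(\xi')-p\cdot\Omega(\xi)|\le10J/K .$$

*Step 2: the remaining change in the path term.* By (2.8),

$$|\Omega(\xi'')-\Omega(\xi')|\le2\eta,\qquad |\Omega(T\xi'')-\Omega(\xi'')|=O(\theta+\varepsilon).$$

Consequently,

$$p_{n+1}\cdot\Omega(\xi_{n+1})=p'\cdot\Omega(\xi')+u\cdot\Omega(\xi')+O\big((\eta+\varepsilon)(1+|p'|)\big).$$

After multiplication by $\theta$, the error is $O(\hat\varepsilon/K)$. Indeed, $\theta(1+|p'|)=O(1/K)$, $\theta\eta\le\kappa/K$, and

$$\theta\eta|p'|=\sqrt{\kappa\mu}\,|p'|/K\le\hat\varepsilon/K .$$

Steps 1 and 2 show that

$$L_{n+1}-L_n\le(1+O(1/K))J+O(\hat\varepsilon/K)+\log(m_{n+1}/m')+Y,$$

where

$$Y=6\theta\Big(\frac{c_n^2}{\langle\xi_n\rangle^2}-\frac{c_{n+1}^2}{\langle\xi_{n+1}\rangle^2}\Big)-14\theta\,u\cdot\Omega(\xi').$$

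Since $a\ge0$, we have $u\cdot\Omega(\xi')\ge0$, and so $Y\le6\theta$. It remains to prove

$$\log(m_{n+1}/m')+Y\le-\hat\varepsilon+O(\hat\varepsilon/K)+\chi(\kappa t^2+6\tau/Z).\tag{2.10}$$

We check this separately for the two entries of the maximum defining $m_{n+1}$.

*Step 3: the entry $|\xi_{n+1}+p_{n+1}|/8$.* We have

$$\xi_{n+1}+p_{n+1}=T\big((1-\eta)(\xi'+p')+\eta\xi'\big).\tag{2.11}$$

If $|\xi'+p'|<4\langle\xi'\rangle$, this entry is at most $0.6\,m'$, which suffices. Otherwise the logarithm of its ratio to $m'$ is at most $-\log(1+\varepsilon)+\theta-3\eta/4$. This also suffices, because $3\eta/4\ge7\theta+\kappa$.

*Step 4: the entry $\langle\xi_{n+1}\rangle$.* We always have $\langle\xi_{n+1}\rangle\le1.1\langle\xi'\rangle$. If $\chi=0$, this is at most $0.6\,m'$, and we are done.

Let $\chi=1$. Since $c_n^2/\langle\xi_n\rangle^2\le a^2/Z$ and $\langle\xi_{n+1}\rangle^2\le2Z$,

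$$Y\le(6\theta a^2-3\theta c_{n+1}^2)/Z-14\theta\,u\cdot\Omega(\xi').$$

From (2.3), using $m'^2\ge Z$ and $(a-1)^2\le a^2+1$, we get

$$\log\frac{\langle\xi_{n+1}\rangle}{m'}\le-\log(1+\varepsilon)+\frac{3\varepsilon R^2+1-2a+2\theta(a^2+1)+6\theta c_{n+1}^2}{2Z}.$$

When these two bounds are added, the terms in $c_{n+1}^2$ cancel. The terms in $a^2$ total $7\theta a^2/Z$, and we bound this in two cases.

- If $|\xi'|\ge1/\eta$, then $u\cdot\Omega(\xi')\ge a/(2|\xi'|)\ge a^2/(2Z)$. The term with $\Omega$ then absorbs $7\theta a^2/Z$.
- If $|\xi'|<1/\eta$, then $7\theta a^2\le7a/K$.

Finally, $\chi=1$ implies $|p'|^2\le289Z$, so $\varepsilon R^2\le1/K+289\kappa Z/K^2$. Altogether,

$$\log\frac{\langle\xi_{n+1}\rangle}{m'}+Y\le-\varepsilon+O(\hat\varepsilon/K)+\frac{1+5/K-(2-14/K)a}{2Z}.$$

If $|w|\le1/3$, the last fraction is negative by (2.5). If $|w|>1/3$, then $\tau\ge1/10$, and the fraction is at most $6\tau/Z$. Since $\varepsilon=\hat\varepsilon-\kappa t^2$, this proves (2.10). ∎

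Define

$$\Gamma_n=L_n+2\log\Delta_n,\qquad P_n=2L_n+\log\Delta_n-\frac1{2d}\log\det B_n .$$

**LEMMA 2.3.** *Suppose that (2.4) holds.*

(a) *We have*

$$\Gamma_{n+1}-\Gamma_n\le-0.9\,\sigma+0.05\,\hat\varepsilon+6K\kappa\tau,\tag{2.12}$$

$$P_{n+1}-P_n\le1.3\,\sigma-0.9\,\hat\varepsilon-12K\kappa\tau.\tag{2.13}$$

*In particular, $P_n+2\Gamma_n$ decreases by at least $\kappa/2$.*

(b) *If $Q\ge\max\{1,q_n\}$ and $m_{n+1}\ge20Q/\sqrt\kappa$, then $L_{n+1}\le L_n-\kappa/2$.*

*Proof.* (a) Since $q^2=(\rho^{-2}-1)|\xi|^2$, we have $J\le\sigma$. Also $t^2\le2\sigma$ and $1/Z\le K\kappa$. Thus (2.7) gives

$$L_{n+1}-L_n\le1.1\,\sigma-0.95\,\hat\varepsilon+6K\kappa\tau .$$

By (1.4), $\log(\Delta_{n+1}/\Delta_n)\le\hat\varepsilon/2-\sigma$.

The matrix $I+\theta E$ is obtained from $I$ by adding a positive semidefinite rank-one matrix of norm $\theta\tau$ and subtracting one of norm at most $\theta t^2$. Its determinant is therefore at least $(1+\theta\tau)(1-\theta t^2)$, whence

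$$\log\det B_{n+1}-\log\det B_n\ge\theta\tau/2-2\theta t^2-d\hat\varepsilon .$$

These three inequalities and $\theta/d=K^2\kappa$ give (2.12) and (2.13).

(b) By (2.11) and Step 4 above, $m_{n+1}\le2m'$. Hence $m'^2\ge100Q^2/\kappa$. By (2.9), $m_n^2\ge99Q^2/\kappa$, so $J\le\kappa/198$.

If $\chi=1$, then $Z\ge m'^2/4\ge25Q^2/\kappa$. It follows that $6\tau/Z\le0.24\kappa$ and $t^2=q^2/(Z-R^2)\le\kappa/24$. Now apply (2.7). ∎

We can now prove the first main result. It requires neither smoothness nor growth conditions.

**THEOREM 2.4.** *Let $F:\mathbb R^d\to\mathbb R$ be convex. Let $\{x_n\}$ be generated by (1.4) from any $x_0$ with $g_0\ne0$ and any positive definite $B_0$. For $\bar x\in\mathbb R^d$, put*

$$r=\gamma_0+\|x_0-\bar x\|_0,\qquad M=\max_{\|x-\bar x\|_0\le2r}F(x)-F(\bar x).$$

*Then, for every $n$ for which $x_n$ is generated,*

$$\min_{0\le k\le n}F(x_k)-F(\bar x)\le\frac M\kappa\Big(\frac r{\gamma_0}\Big)^{1/3}\exp\Big(-\frac{\kappa n}6\Big),\qquad \kappa=K^{-13}d^{-4}.\tag{2.14}$$

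*In particular, if $F$ has a minimizer, the best value converges R-linearly to $\min F$, with a ratio depending only on $d$.*

*Proof.* Denote the left side of (2.14) by $\delta$. We may assume $\delta>0$, so that $g_k\ne0$ for $k\le n$. Evaluating $F$ at $x_0+rB_0^{-1}g_0/\gamma_0$ shows that $M\ge\delta+r\gamma_0$. Put $\alpha=\delta/M<1$.

Choose a vector $\nu$ with $\|\nu\|_0=1$ and $\|\nu\|_n\ge(\det B_n/\det B_0)^{1/(2d)}$. Let $z$ be whichever of the points $\bar x\pm\alpha r\nu$ is farther from $x_n$ in the norm $\|\cdot\|_n$. Then

$$D_n\ge\alpha r\,(\det B_n/\det B_0)^{1/(2d)}.\tag{2.15}$$

By convexity, $F(z)\le F(\bar x)+\alpha M/2$. Hence $F(x_k)-F(z)\ge\delta/2$ for all $k\le n$. Lemma 2.3 therefore applies to the first $n$ steps, and $\gamma_kD_k\ge\delta/2$.

Put $f=\log(\delta\sqrt\kappa/4)-1$. Using $D_k\le m_k\Delta_k$ and (2.6), we find

$$\frac{\Delta_k}{\gamma_k}\le\frac{2m_k\Delta_k^2}{\delta}\le\frac{\sqrt\kappa}2\,e^{\Gamma_k-f}.$$

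Thus

$$\sigma_k=\tfrac12\log(1+\Delta_k^2/\gamma_k^2)\le(\Gamma_k-f)_++\kappa/8 .$$

Set $\tilde\Gamma_k=\max\{\Gamma_k,f\}$. By (2.12),

$$\begin{aligned}\tilde\Gamma_{k+1}-\tilde\Gamma_k&\le-0.9\min\{\sigma_k,(\Gamma_k-f)_+\}+0.05\,\hat\varepsilon_k+6K\kappa\tau_k\\&\le-0.9(\sigma_k-\kappa/8)+0.05\,\hat\varepsilon_k+6K\kappa\tau_k .\end{aligned}$$

Combining this with (2.13) and $\hat\varepsilon_k\ge\kappa$, we see that $P_k+2\tilde\Gamma_k$ decreases by at least $\kappa/2$ at each step. Therefore

$$\kappa n/2\le P_0-P_n+2(\tilde\Gamma_0-f).\tag{2.16}$$

Since $p_0=0$ and $D_0\le2r$, we have $L_0\le\log(2Rr/\gamma_0)$. On the other hand, $m_n\ge R$ and $m_n\Delta_n\ge D_n$. From (2.6), (2.15) and $r\gamma_0\le M$ we obtain

$$P_0-P_n\le\log\frac{4e^2Rr}{\gamma_0\alpha},\qquad \tilde\Gamma_0-f\le\log\frac{8eR}{\alpha\sqrt\kappa}.$$

As $256e^4R^3\le\kappa^{-2}$, inequality (2.16) becomes

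$$\alpha^3\le\kappa^{-3}(r/\gamma_0)\,e^{-\kappa n/2}.$$

This is (2.14). ∎

The second main result assumes a center-Lipschitz condition at the solution, as in [1, Theorem 2.1]. It places no restriction on the initial data.

**THEOREM 2.5.** *Let $F:\mathbb R^d\to\mathbb R$ be convex, and twice differentiable in a neighborhood of a point $x^*$. Suppose that $F'(x^*)=0$, that $F''(x^*)$ is invertible, and that for some $\ell>0$,*

$$\|F''(x^*)^{-1}(F''(x)-F''(x^*))\|\le\ell\,|x-x^*|\tag{2.17}$$

*in that neighborhood. Then, for every $x_0$ and every positive definite $B_0$, method (1.4) either stops at $x^*$ or satisfies*

$$S:=\sum_{n=0}^\infty\frac{|x_{n+1}-x^*|^2}{|x_n-x^*|^2}<\infty .$$

*In the latter case, $x_n\to x^*$ Q-superlinearly, and $|x_n-x^*|\le(S/n)^{n/2}|x_0-x^*|$ for $n\ge1$.*

*Proof.* Suppose that the method does not stop. By affine invariance, after changing $\ell$, we may assume $x^*=0$ and $F''(0)=I$. We take $z=0$, so (2.4) holds at every step.

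The letter $C$ denotes constants that may depend on $F,x_0,B_0,d,K$, but not on $n$. Let $\Lambda_n$ be the largest eigenvalue of $B_n$. Put $\omega_n=m_n\Delta_n$, and note that $\omega_n\ge\max\{D_n,h_n\}$.

*Step 1: inner and outer steps.* Choose a ball $U=\{|x|\le r_0\}$ on which (2.17) holds and $\ell r_0\le1/4$. For $x\in U$ and $g=F'(x)$,

$$|g-x|\le\ell|x|^2\le|x|/4,\qquad \tfrac38|x|^2\le F(x)-F(0)\le\tfrac58|x|^2 .\tag{2.18}$$

For $x\notin U$, convexity gives $F(x)-F(0)\ge\frac38r_0|x|$. Apply the subgradient inequality at $x$ to the points $0$ and $r_0g/(2|g|)$. For every $g\in\partial F(x)$ this yields

$$|g|\ge\tfrac38r_0,\qquad g\cdot x\ge\tfrac12r_0|g|+\tfrac15r_0^2 .\tag{2.19}$$

Treating the cases $x_n\in U$ and $x_n\notin U$ separately, we conclude that

$$D_n^2\le\max\{\tfrac43\Lambda_n,\,C\omega_n^2\}\;g_n\cdot x_n,\qquad q_n\le\max\{\tfrac43\Lambda_n,\,C\omega_n^2\}.\tag{2.20}$$

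The second inequality follows from the first, since $g_n\cdot x_n\le\gamma_nD_n$.

Call a step *inner* if $x_n,x_{n+1}\in U$, and *outer* otherwise. In either case, $g_n$ and $g_{n+1}$ have $\|\cdot\|_{n,*}$-norm at most $\sqrt{2N_n}$.

For an inner step,

$$|y-s|\le\ell\max\{|x_n|,|x_{n+1}|\}\,|s|\le|s|/4 .$$

Thus $|s|^2\le2y\cdot s\le2h\sqrt N$. Also $\max\{|x_n|,|x_{n+1}|\}\le2\sqrt{\Lambda N}$ by (2.18). Hence

$$|s|^2\le2N,\qquad |y-s|\,|s|/N\le4\ell\sqrt\Lambda\,\omega .\tag{2.21}$$

For an outer step, among the endpoints outside $U$ choose one, $\hat x$, whose subgradient $\hat g$ has the largest Euclidean norm. By (2.19),

$$1+|y|\le C(1+|\hat g|)\le C\,\hat g\cdot\hat x\le C\sqrt N\,(D+h).$$

Hence

$$(1+|y|^2)/N\le C\omega^2 .\tag{2.22}$$

*Step 2: the largest eigenvalue.* We claim that

$$(1+\varepsilon_n)\Lambda_{n+1}\le\max\{\Lambda_n,2\}+C\big(\sqrt{\Lambda_n}\,\omega_n+\omega_n^2\big).\tag{2.23}$$

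For outer steps this follows from (2.22). For an inner step, put $\bar\Lambda=\max\{\Lambda,2\}$ and $W=\bar\Lambda I-B\succeq0$. For every vector $b$,

$$\begin{aligned}(b\cdot Bs)^2-(b\cdot s)^2&=(\bar\Lambda\,b\cdot s-b\cdot Ws)^2-(b\cdot s)^2\\&\ge-\frac{(b\cdot Ws)^2}{\bar\Lambda^2-1}\ge-|s|^2\,b\cdot Wb .\end{aligned}$$

Since $\theta|s|^2/N\le1$, it follows that

$$B+\theta(ss^T-Bss^TB)/N\preceq\bar\Lambda I .$$

By (2.21), replacing $ss^T$ with $yy^T$ changes this matrix by at most $C\sqrt\Lambda\,\omega$ in norm. This proves (2.23).

*Step 3: geometric decay of $\omega_n$.* Let $Q_n=\max_{k\le n}\max\{2,\Lambda_k,\omega_k^2\}$. By (2.20), $q_n\le CQ_n$. Lemma 2.3(b) and (2.6) give $L_{n+1}\le\max\{L_n,\log(CQ_n)\}$, so $m_n\le CQ_n$ by induction.

By Lemma 2.3(a) and (2.6),

$$C-\frac{\kappa n}2\ge P_n+2\Gamma_n\ge5\log\omega_n-\log m_n-\tfrac12\log\Lambda_n-4 .$$

Consequently,

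$$\omega_n\le CQ_n^{1/2}e^{-\kappa n/10}.$$

For large $n$ we therefore have $\omega_{n+1}^2<Q_{n+1}$. Then (2.23) gives

$$Q_{n+1}=\max\{Q_n,\Lambda_{n+1}\}\le Q_n(1+Ce^{-\kappa n/10}).$$

Thus $\{Q_n\}$ is bounded, and

$$\Lambda_n\le C,\qquad \omega_n\le Ce^{-\kappa n/10}.\tag{2.24}$$

*Step 4: the trace–determinant inequality.* Let $\psi_n=\operatorname{tr}B_n-\log\det B_n\ge d$, and let $e_n=y_n-B_ns_n$. Expanding the squares verifies the identity

$$|y|^2-|Bs|^2-\|y\|_{n,*}^2+h^2=|y-s|^2-|Bs-s|^2-\|e_n\|_{n,*}^2 .$$

We have $\operatorname{tr}E=(\|y\|_{n,*}^2-h^2)/N$. Since $\gamma|w+tu|=\|e_n\|_{n,*}$, the Frobenius norm of $E$ satisfies

$$\|E\|_{\mathrm F}^2\le\frac{|w+tu|^2\,|w-tu|^2}{(1+|w|^2)^2}\le\frac{2\|e_n\|_{n,*}^2}N .$$

Using $\log\det(I+\theta E)\ge\theta\operatorname{tr}E-\theta^2\|E\|_{\mathrm F}^2$, we obtain

$$\psi_{n+1}-\psi_n\le\frac\theta N\Big(|y-s|^2-|Bs-s|^2-\tfrac12\|e_n\|_{n,*}^2\Big)+d\varepsilon .$$

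Define

$$G_n=\begin{cases}\big(\|e_n\|_{n,*}^2+|B_ns_n-s_n|^2\big)/N_n&\text{for an inner step},\\ \|e_n\|_{n,*}^2/N_n&\text{for an outer step}.\end{cases}$$

For inner steps, (2.21) and (2.24) give $|y-s|^2/N\le C\omega$. For outer steps, $y\cdot s\ge0$ gives $|y-s|^2-|Bs-s|^2\le|y|^2+2h^2$, to which (2.22) applies. In both cases,

$$\psi_{n+1}-\psi_n\le-\tfrac12\theta G_n+d\varepsilon_n+C\omega_n .\tag{2.25}$$

*Step 5: $\sum\rho_n^2<\infty$.* Suppose otherwise. Then $\sum\varepsilon_n=\infty$. By (2.23) and (2.24),

$$(\Lambda_{n+1}-2)_+\le\frac{(\Lambda_n-2)_++C\omega_n}{1+\varepsilon_n}.$$

Since $\sum\omega_n<\infty$, it follows that $\limsup\Lambda_n\le2$. For all large $n$, (2.20) then gives

$$\Lambda_n\le3,\qquad q_n\le4,\qquad q_n^2\le4t_na_n .\tag{2.26}$$

Apply Lemma 2.3(b) with $Q=4$. The sequence $L_n$ is bounded below, so it eventually falls below $\log(80/\sqrt\kappa)+1$, and it then stays there. Thus $m_n\le600/\sqrt\kappa$ for large $n$. Since $|p_n|\le9m_n$ and $a_n\le m_n+4$, we get

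$$\varepsilon_n\le2\kappa\rho_n^2,\qquad \theta a_n\le1/K\qquad\text{for large }n.\tag{2.27}$$

Put $X_n=|\xi_n|^2-6\theta c_n^2\ge0$. By (2.2), (2.3) and (2.27),

$$\begin{aligned}X_{n+1}-X_n&\le q^2+1-2a+2\theta(a-1)^2+6\theta\rho^2a^2\\&\le q^2+1.01-1.9a .\end{aligned}\tag{2.28}$$

We claim that, for large $n$,

$$X_{n+1}-X_n\le-\rho_n^2/10+O(G_n)+C\omega_n .\tag{2.29}$$

If $G_n\ge10^{-5}$, this follows from (2.28) and $q\le4$.

Now let $G_n<10^{-5}$. The inequality $|w+tu|^2\le G_n(1+|w|^2)$ gives $|w|\le t+0.01$, and hence $N\le3\gamma^2$. We distinguish two cases.

If $t\le1/10$, then $a\ge0.89$ by (2.5), and $q^2\le0.4a$ by (2.26). The last expression in (2.28) is at most $-0.3$, so (2.29) holds.

If $t>1/10$, then $h^2/N\ge1/300$. By (2.22) and (2.24), the step is inner once $n$ is large. Put

$$\beta=\|x_n-B^{-1}g\|_n/\gamma .$$

We have $|g-B^{-1}g|=|Bs-s|/t$. By (2.18) and (2.26), $|x_n|\le3\gamma$ and $|x_n-g|\le9\ell\gamma^2$. Also $\gamma\le10h$. Therefore

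$$\beta^2\le\frac6{\gamma^2}\big(|g-B^{-1}g|^2+|x_n-g|^2\big)\le1800\,G_n+C\omega_n .$$

In particular, $\beta\le1/2$ for large $n$. Next,

$$|ta-1|=|g\cdot(x_n-B^{-1}g)|/\gamma^2\le\beta .$$

It follows that $1/2\le a\le15$ and $|a-1|\le10(\beta+\rho^2)$. Since $\beta^2=q^2-2ta+1$,

$$q^2+1-2a=\beta^2-2(1-t)a\le\beta^2-\rho^2/2 .$$

The first line of (2.28) is thus at most $2\beta^2-\rho^2/4$. This completes the proof of (2.29).

Now sum (2.29) and (2.25), using (2.24) and (2.27). We obtain

$$\sum_{k\le n}\rho_k^2\le C+O(1)\sum_{k\le n}G_k,\qquad \sum_{k\le n}G_k\le C+\frac{4d\kappa}\theta\sum_{k\le n}\rho_k^2 .$$

The constant $O(1)$ is absolute, and $4d\kappa/\theta=4/K^2$. For large $K$ the sums are therefore bounded independently of $n$, which is a contradiction.

*Step 6: conclusion.* Since $\varepsilon_n\le(\kappa+4\mu/\eta^2)\rho_n^2$, Step 5 gives $\sum\varepsilon_n<\infty$. By (2.25), $\{\psi_n\}$ is bounded. Hence both $\{B_n\}$ and $\{B_n^{-1}\}$ are bounded.

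As $\Delta_{n+1}\le2\gamma_n$, we have

$$\frac{\gamma_{n+1}}{\gamma_n}\le\frac{2\gamma_{n+1}}{\Delta_{n+1}}=\frac{2\rho_{n+1}}{\sqrt{1-\rho_{n+1}^2}},$$

and the right side is square summable. Thus $g_n\to0$, and (2.19) shows that $x_n\in U$ for large $n$. By (2.18), the ratio $|x_n|/\gamma_n$ is then bounded above and away from zero. Hence $S<\infty$. The final estimate follows from the inequality between the arithmetic and geometric means. ∎

**REMARK 2.6.** (a) The same iteration, with the same parameters, satisfies both theorems. Function values are needed only to select the best iterate in Theorem 2.4. That theorem does not assert convergence of the whole sequence.

(b) On the class of all convex functions, the logarithmic dependence on $1/\delta$ cannot be improved, since the information complexity is of order $d\log(1/\delta)$ [13]. Our factor $d^4$ is worse than the factor $d^2$ of the ellipsoid method. We have not optimized it, nor the powers of $K$.

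(c) In Theorem 2.5, the number $S$ depends on $F$, $d$ and the initial data. We do not claim a Q-order greater than one, whereas (1.2) has local order $(1+\sqrt5)/2$ when $d=1$.

## 3. Examples

We illustrate the hypotheses with three examples.

**EXAMPLE 3.1.** Let $F(x)=e^x-x$ on $\mathbb R$. For method (1.2), the radius given in [1] is $6/(23(e-1))\approx0.152$. By Theorem 2.5, method (1.4) stops at $0$ or converges to it Q-superlinearly, for every $x_0\in\mathbb R$ and every $B_0>0$. Here $F'$ is not globally Lipschitz, and $F$ is not strongly convex.

**EXAMPLE 3.2.** Let $F(x)=x^2/2$ for $|x|\le1$, and let $F(x)=2|x|-3/2$ for $|x|>1$. If $x_{-1},x_0>1$, then $A_0=0$ and $F'(x_{-1})=F'(x_0)$. Neither (1.2) nor the secant method is then defined. Theorem 2.5 still applies from every initial point, despite the linear pieces and the kinks at $\pm1$.

**EXAMPLE 3.3.** Let $F(x)=\max_i(b_i\cdot x+\beta_i)$, with finitely many pieces, have a minimizer $x^*$. Take $B_0=I$, suppose $g_0\ne0$, and put $G=\max_i|b_i|$ and $r=|g_0|+|x_0-x^*|$. Then $M\le2rG$ in Theorem 2.4. One of the points $x_0,\dots,x_n$ is $\delta$-optimal as soon as

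$$n\ge6K^{13}d^4\,\log\frac{2rG\,(r/|g_0|)^{1/3}}{\kappa\delta}.$$

The method is given neither $G$ nor $r$. The bound does not involve the number of pieces or the angles between them.
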